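# A Short Proof of the Oracle Bound for Factorisable Multi-Task Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Härdle and Yuan (2016) bound the error of nuclear norm penalized multi-task quantile regression after finitely many steps of a proximal algorithm. We give a short proof of their bound, with the same tuning parameter, constants and probability. The proof localizes the error one column at a time. It needs no cone condition, no decomposability and no matrix concentration inequality. The theorem is false under its printed hypotheses, so these have to be repaired. Our repair asks for less than the original argument uses, and counterexamples show that its conditions cannot be dropped. For conditionally independent responses, the proof also removes the logarithmic factor and the dependence on the norm of the covariates.

KEY WORDS: Quantile regression; Nuclear norm; Oracle inequality; Offset Rademacher process.

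## 1. Introduction

Quantile regression (Koenker and Bassett; 1978) is often applied to many responses $Y_1,\dots,Y_m$ that share a covariate vector $X\in\mathbb R^p$. Suppose that the conditional $\tau$-quantile of $Y_j$ is $X^\top\Gamma_{*j}$. If a few linear factors drive all these quantiles, then $\Gamma\in\mathbb R^{p\times m}$ has a small rank $r$. Chao, Härdle and Yuan (2016), henceforth CHY, therefore estimate $\Gamma$ by minimizing

$$L(\mathbf S)\overset{\rm def}{=}\widehat Q(\mathbf S)+\lambda\|\mathbf S\|_*,\qquad \widehat Q(\mathbf S)\overset{\rm def}{=}\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\rho_\tau(Y_{ij}-X_i^\top\mathbf S_{*j}),\tag{1.1}$$

where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. Their main result, Theorem 3.6, bounds the error of the $t$th iterate of a smoothed proximal gradient method.

CHY first bound the subgradient at $\Gamma$ and place the error in a star-shaped set. They then control an empirical process on that set by matrix concentration. This scheme is run for the exact minimizer, for the smoothed minimizer and for the iterate. A later revision (Chao et al.; 2019) treats approximate minimizers with the same tools. The closest general results are those of Alquier et al. (2019) and Chinot et al. (2020) on penalized Lipschitz losses. For empirical risk minimizers they assume i.i.d. scalar observations and a sub-Gaussian or bounded design. Here $m$ observations share each $X_i$, and the design need not be of either kind.

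Our proof rests on one observation. Changing a single column by $\delta$ changes the nuclear norm by at most $\|\delta\|_2$. Each column of a near-minimizer therefore nearly solves a one-response quantile regression with a small Lipschitz penalty. This puts every column in the region where the expected loss grows quadratically, whatever the rank. Summing over the columns then gives a quadratic inequality for the error. All random terms are handled by one comparison with a linear Rademacher process.

The tools are known. The comparison combines the contraction principle of Ledoux and Talagrand (1991) with the offset symmetrization of Liang et al. (2015). Its exponential moments are computed as in Hsu et al. (2012). Using a singular value inequality in place of decomposability follows Oymak et al. (2011). Localization by convexity and the third-moment curvature constant appear in Belloni and Chernozhukov (2011). Our contribution is the columnwise use of localization and the short argument it allows.

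One qualification is essential. **Theorem 3.6 of CHY is false as printed, so we prove its conclusion under repaired hypotheses.** The printed growth condition is insufficient. In addition, either the responses must be conditionally independent, or the constant $B_p$ must bound the *squared* norm of the covariates. The proof in CHY uses both of these assumptions, and we need only one.

Section 2 recalls the algorithm, Section 3 states the bounds, and Section 4 shows that the repairs are needed. All proofs are in the supplementary material below.

*Notations.* We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$ for the spectral, nuclear and Frobenius norms, and $\sigma_k(\cdot)$ for the $k$th largest singular value. The design matrix $\mathbf X$ has rows $X_i^\top$. Put $\Sigma=\mathsf E XX^\top$, $\sigma=\sigma_{\min}(\Sigma)$, $d=p+m$ and $\bar\tau=\tau\vee(1-\tau)$. For a vector or matrix $\Delta$, let $\|\Delta\|_\Sigma=\|\Sigma^{1/2}\Delta\|_{\rm F}$. For $\Delta\in\mathbb R^{p\times m}$,

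$$\|\Delta\|_{L_2(P_X)}\overset{\rm def}{=}m^{-1/2}\|\Delta\|_\Sigma\ \ge\ \sqrt{\sigma/m}\,\|\Delta\|_{\rm F}.\tag{1.2}$$

Throughout, $p,m\ge2$ and $r\ge1$.

## 2. Computation

Fix $\epsilon>0$ and $\kappa=\epsilon/(2mn)$. Following Nesterov (2005), CHY replace $\widehat Q$ by

$$\widehat Q_\kappa(\mathbf S)=\max_{\Theta\in[\tau-1,\tau]^{n\times m}}\Big\{(mn)^{-1}\langle\Theta,\mathbf Y-\mathbf{XS}\rangle-\frac\kappa2\|\Theta\|_{\rm F}^2\Big\}.$$

Without the quadratic term the maximum equals $\widehat Q(\mathbf S)$. Hence $\widetilde L=\widehat Q_\kappa+\lambda\|\cdot\|_*$ satisfies

$$\widetilde L\le L\le\widetilde L+g_n,\qquad g_n\overset{\rm def}{=}\kappa\bar\tau^2mn/2.\tag{2.1}$$

The gradient is $\nabla\widehat Q_\kappa(\mathbf S)=-(mn)^{-1}\mathbf X^\top[[2(\mathbf Y-\mathbf{XS})/\epsilon]]$, where $[[\cdot]]$ clips each entry to $[\tau-1,\tau]$. It is Lipschitz with constant $M=2\|\mathbf X\|^2/(\epsilon mn)$.

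Algorithm 1 of CHY starts from $\Gamma_0=\mathbf W_1=0$ and $\omega_1=1$, and iterates

$$\Gamma_t=S_{\lambda/M}\big(\mathbf W_t-M^{-1}\nabla\widehat Q_\kappa(\mathbf W_t)\big),\qquad \mathbf W_{t+1}=\Gamma_t+\frac{\omega_t-1}{\omega_{t+1}}(\Gamma_t-\Gamma_{t-1}).$$

Here $\omega_{t+1}=(1+\sqrt{1+4\omega_t^2})/2$, and $S_{\lambda/M}$ soft-thresholds the singular values at $\lambda/M$. This is FISTA for $\widetilde L$. For any minimizer $\Gamma_\infty$ of $\widetilde L$, Theorem 4.4 of Beck and Teboulle (2009) states that $\widetilde L(\Gamma_t)-\widetilde L(\Gamma_\infty)\le2M\|\Gamma_\infty\|_{\rm F}^2/(t+1)^2$. Together with (2.1), this gives

$$L(\Gamma_\infty)\le\min L+g_n,\qquad L(\Gamma_t)\le\min L+g_n+\frac{4\|\mathbf X\|^2\|\Gamma_\infty\|_{\rm F}^2}{(t+1)^2\epsilon mn}.\tag{2.2}$$

## 3. Oracle Properties

Section 3.1 treats arbitrary approximate minimizers of $L$. Section 3.2 deduces the bound of CHY for $\Gamma_t$.

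### 3.1. Oracle Properties of Approximate Minimizers

We use the following parts of the assumptions of CHY.

**(A1)** (Sampling) The pairs $(X_i,Y_i)$ are i.i.d., and $X_i^\top\Gamma_{*j}$ is the conditional $\tau$-quantile of $Y_{ij}$ given $X_i$.

**(A2)** (Covariates) We have $\sigma>0$. On an event $\Omega$ determined by $\mathbf X$, with $\mathrm P(\Omega)\ge1-\gamma_n$, we have $\|\mathbf X\|^2\le ns$. Here $s=c_2\sigma_{\max}(\Sigma)$ and $c_2\ge1$.

**(A3)** (Densities) The conditional density of each $Y_j$ given $X$ is $\bar f'$-Lipschitz, and it is at least $f>0$ at $X^\top\Gamma_{*j}$.

CHY write only $c_2>0$. For a fixed law of $X$, their requirement $\gamma_n\to0$ forces $c_2\ge1$. Given a constant $B_p\ge0$, we also assume *one* of the following.

**(I)** The responses $Y_1,\dots,Y_m$ are conditionally independent given $X$.

**(B)** On $\Omega$, $n^{-1}\sum_i\|X_i\|_2^2\le B_p$.

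Under (B) the responses may be arbitrarily dependent. Define

$$\nu=\frac{3f}{8\bar f'}\inf_{\delta\ne0}\frac{\|\delta\|_\Sigma^3}{\mathsf E|X^\top\delta|^3},\qquad \eta=\sqrt{\frac{sd}{\sigma n}},\qquad \Lambda=\frac{m\lambda}{\sqrt\sigma},\qquad \alpha=\frac{6(\Lambda+16\eta)}f.$$

**Theorem 3.1.** *Assume (A1)–(A3), either (I) or (B), and $\Lambda\ge16\eta$. Let $x>0$, and let $a\ge0$ satisfy the growth condition*

$$R\overset{\rm def}{=}\alpha+3\sqrt{ma/f}\le4\nu.\tag{3.1}$$

*With probability at least $1-\gamma_n-3\cdot8^{-d}-e^{-x}$, the event $\Omega$ occurs and every $\mathbf S$ with $L(\mathbf S)\le\min L+a$ satisfies*

$$\|\mathbf S-\Gamma\|_{L_2(P_X)}\le\alpha\sqrt{r/m}+3\sqrt{a/f}+w.\tag{3.2}$$

*Here $w=0$ under (I), and $w=27f^{-1}\sqrt{(sx+B_p)/(\sigma n)}$ under (B).*

The proof is in Section S.2.1. Under (I) and with $\Lambda\asymp\eta$, the statistical error has order $f^{-1}\sqrt{s/\sigma}\sqrt{r(p+m)/(mn)}$.

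### 3.2. Oracle Properties of $\Gamma_t$

The constants of CHY involve the constant $C'$ in Hoeffding's inequality (Vershynin; 2012, Proposition 5.10). For normalized Rademacher sums, that inequality bounds the tail at $y$ by $e^{1-C'y^2}$. The central limit theorem therefore forces $C'\le1/2$, so that $K\overset{\rm def}{=}\sqrt{\bar\tau(\log8)/C'}>\sqrt2$. Their tuning parameter (3.7) is

$$\lambda=\frac{8\sqrt2K}{m}\sqrt{\frac{sd}n}.\tag{3.3}$$

For $c_3>1$, their error bound (3.15) is $U(a_{n,t})$, where

$$U(a)\overset{\rm def}{=}\frac{4(16K+32\sqrt2c_3)}{f}\sqrt{\frac{s+B_p}\sigma}\sqrt{\frac{rd\log(pm)}{mn}}+4\sqrt{C_2a}.$$

About their constant $C_2$ we need only that $C_2\ge3/(4f)$. Finally, set

$$h_n=\sqrt{m/\sigma}\,U(g_n),\qquad a_{n,t}=2g_n+\frac{8s(\|\Gamma\|_{\rm F}^2+h_n^2)}{(t+1)^2\epsilon m}.\tag{3.4}$$

**Theorem 3.2** (Theorem 3.6 of CHY, repaired)**.** *Assume (A1)–(A3) and either (I) or (B), and choose $\lambda$ by (3.3). Let $t\ge1$, and let $a\ge a_{n,t}$ satisfy (3.1). With probability at least $1-2\gamma_n-2(pm)^{-c_3^2}-6\cdot8^{-d}$,*

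$$\|\Gamma_t-\Gamma\|_{L_2(P_X)}\le U(a),\qquad\|\Gamma_t-\Gamma\|_{\rm F}\le\sqrt{m/\sigma}\,U(a).$$

The proof is in Section S.2.2. The probability exceeds the printed one, which has $32(pm)^{1-c_3^2}$ in place of $2(pm)^{-c_3^2}$.

**Remark 3.3** (Growth condition)**.** For $a>0$, the constant $\widetilde\nu_\tau(a)$ of CHY equals $\nu$. It is the infimum of a scale-invariant ratio over a set of matrices containing a neighbourhood of $0$. Since $\sum_j\|\Delta_{*j}\|_\Sigma^3\le\|\Delta\|_\Sigma^3$, matrices with one nonzero column determine this infimum.

The printed growth condition thus reads $U(a_{n,t})<4\nu$. The proof of their Lemma S.3.2(i), however, requires $\sqrt m\,U(a_{n,t})\le4\nu$. Condition (3.1) is weaker than this requirement, by (S.7) below. It involves neither $r$ nor $B_p$ nor a logarithm, except through $a$.

**Remark 3.4** (The other hypotheses)**.** CHY use (I) in their Section S.2.1 and in their (S.3.13). They assume $\|X_i\|_2\le B_p$, but use (B) in their (S.3.19).

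Their $a_{n,t}$ has $s^2$ where (3.4) has $s$, although the bound they invoke is $\|\mathbf X\|^2/n\le s$. Theorem 3.2 covers the printed value whenever $s\ge1$, which can be arranged by enlarging $c_2$.

## 4. Counterexamples

**Proposition 4.1.** *For each of the following properties there is a sequence of models, with choices of $\epsilon$ and $t$, that has the property and satisfies all printed hypotheses of Theorem 3.6 of CHY. Along the sequence the printed probability tends to $1$, yet the printed bound eventually fails with probability at least $0.99$.*

*(i) Both (I) and (B) hold, $\alpha$ is bounded, and $ma_{n,t}\to0$.*

*(ii) Both (I) and (B) hold, $\alpha\to0$, and $ma_{n,t}$ is bounded.*

*(iii) $\alpha\to0$, $ma_{n,t}\to0$, and the signs of the errors are i.i.d. and independent of $\mathbf X$.*

The proof is in Section S.3. In these models $\nu$ is bounded away from $0$. By (i) and (ii), neither term in (3.1) can be reduced by more than a constant factor. By (iii), the requirement "(I) or (B)" cannot be dropped. Nor can it be replaced by independence of the signs, which is the assumption added in Chao et al. (2019).

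## References

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, *The Annals of Statistics* **47**. arXiv:1702.01402.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM Journal on Imaging Sciences* **2**(1): 183–202.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models, *The Annals of Statistics* **39**(1): 82–130.

Chao, S.-K., Härdle, W. K. and Yuan, M. (2016). Factorisable multi-task quantile regression, SFB 649 Discussion Paper 2016-057.

Chao, S.-K., Härdle, W. K. and Yuan, M. (2019). Factorisable multitask quantile regression, arXiv:1507.03833, version dated February 12, 2019.

Chinot, G., Lecué, G. and Lerasle, M. (2020). Robust high dimensional learning for Lipschitz and convex losses, *Journal of Machine Learning Research* **21**. arXiv:1905.04281.

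Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors, *Electronic Communications in Probability* **17**. arXiv:1110.2842.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**(1): 33–50.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity, arXiv:1502.06134.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions, *Mathematical Programming* **103**(1): 127–152.

Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011). A simplified approach to recovery conditions for low rank matrices, arXiv:1103.1178.

Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*, Academic Press.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, *Compressed Sensing: Theory and Applications*, Cambridge University Press, pp. 210–268.

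---

# SUPPLEMENTARY MATERIAL

Section S.1 proves three standard facts in the form we need. Section S.2 proves the two theorems. Section S.3 verifies the counterexamples and plays no part in those proofs. The letters $\xi_k$, $\xi$ and $\Xi$ denote independent Rademacher signs, and vectors and matrices of them.

## S.1: Auxiliary Lemmas

**Lemma S.1.** *Let $(x_k,\varphi_k)$ be finitely many independent pairs. Each $x_k$ is a square-integrable random vector, and each $\varphi_k$ is a random $1$-Lipschitz function with $\varphi_k(0)=0$. Put $v_k=\langle x_k,\theta\rangle$, where $\theta$ ranges over a compact set containing $0$. For $\mu\ge0$, a nonrandom continuous $J$, and a convex nondecreasing $\Phi$,*

$$\mathsf E\,\Phi\Big(\sup_\theta\Big\{\sum_k\big[\mathsf E\varphi_k(v_k)-\varphi_k(v_k)-\mu(v_k^2+\mathsf Ev_k^2)\big]-J(\theta)\Big\}\Big)\le\mathsf E\,\Phi\Big(\sup_\theta\Big\{2\sum_k(\xi_kv_k-\mu v_k^2)-J(\theta)\Big\}\Big).$$

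*Proof.* By Jensen's inequality, we may replace the inner expectations by an independent copy, marked by primes. Swapping pairs with their copies at random turns the $k$th summand into $\xi_k\{\varphi_k'(v_k')-\varphi_k(v_k)\}-\mu(v_k^2+v_k'^2)$. The resulting process is the average of two processes, each distributed as $2\sum_k\{\xi_k\varphi_k(v_k)-\mu v_k^2\}-J$. By convexity it suffices to treat this last process.

We remove the $\varphi_k$ one at a time. Condition on everything except $\xi_k$, and let $b(\theta)$ collect the terms without $\xi_k$. Put $y_\pm=\sup\{b\pm2\varphi_k(v_k)\}$ and $z_\pm=\sup\{b\pm2v_k\}$. Then

$$y_++y_-\le\sup_{\theta,\theta'}\{b(\theta)+b(\theta')+2|v_k(\theta)-v_k(\theta')|\}=z_++z_-,$$

$$y_+\vee y_-\le\sup\{b+2|v_k|\}=z_+\vee z_-.$$

As $\Phi$ is convex and nondecreasing, these two inequalities give $\Phi(y_+)+\Phi(y_-)\le\Phi(z_+)+\Phi(z_-)$. □

**Lemma S.2.** *If $\|\mathbf A\|\le1$, then $\mathsf E\exp(\|\mathbf A\xi\|_2^2/4)\le2^{\|\mathbf A\|_{\rm F}^2/2}$.*

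*Proof.* Let $z$ be a standard Gaussian vector. Since $\cosh y\le e^{y^2/2}$,

$$\mathsf Ee^{\|\mathbf A\xi\|_2^2/4}=\mathsf Ee^{\langle z,\mathbf A\xi\rangle/\sqrt2}\le\mathsf Ee^{\|\mathbf A^\top z\|_2^2/4}=\prod_k\{1-\sigma_k^2(\mathbf A)/2\}^{-1/2}.$$

Now use $1-y/2\ge2^{-y}$ on $[0,1]$. □

**Lemma S.3.** *For $0\le\lambda_0\le\lambda_1$ and every $\Delta$,*

$$\lambda_1(\|\Gamma+\Delta\|_*-\|\Gamma\|_*)-\lambda_0\|\Delta\|_*\ge-(\lambda_1+\lambda_0)\sqrt r\,\|\Delta\|_{\rm F}.$$

*Proof.* Mirsky's inequality states that $\|\mathbf A-\mathbf B\|_*\ge\sum_k|\sigma_k(\mathbf A)-\sigma_k(\mathbf B)|$ (Stewart and Sun; 1990, Theorem IV.4.11). Hence $\|\Gamma+\Delta\|_*-\|\Gamma\|_*\ge\sum_{k>r}\sigma_k(\Delta)-\sum_{k\le r}\sigma_k(\Delta)$. The left side of the claim is therefore at least $-(\lambda_1+\lambda_0)\sum_{k\le r}\sigma_k(\Delta)$. Apply the Cauchy–Schwarz inequality. □

## S.2: Proofs for the Oracle Bounds

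### S.2.1. Proof of Theorem 3.1

Let $u_{ij}=Y_{ij}-X_i^\top\Gamma_{*j}$. The functions $\ell_{ij}(v)=\rho_\tau(u_{ij}-v)-\rho_\tau(u_{ij})$ are $1$-Lipschitz and vanish at $0$. Put

$$D_j(\delta)=\frac1n\sum_i\ell_{ij}(X_i^\top\delta),\qquad Z_j(\delta)=\mathsf E[D_j(\delta)|\mathbf X]-D_j(\delta),\qquad\mathcal B=\{\delta\in\mathbb R^p:\|\delta\|_\Sigma\le R\}.$$

We will use the numerical facts

$$fR\ge192\eta,\qquad m2^{p/2}e^{-5d/2}\le(1.5e^{-5/2})^d\le8^{-d}.\tag{S.1}$$

**Step 1: curvature on $\mathcal B$.** The function $\mathsf E[\ell_{ij}(v)|\mathbf X]$ has derivative $\mathrm P(u_{ij}\le v|X_i)-\tau$, which vanishes at $0$. Its second derivative is a density, and is at least $(f-\bar f'|v|)_+$ by (A3). Taylor's formula gives

$$\mathsf E[\ell_{ij}(v)|\mathbf X]\ge H(v)\overset{\rm def}{=}v^2\int_0^1(1-y)(f-\bar f'|v|y)_+\,dy\ \ge\ \frac{fv^2}2-\frac{\bar f'|v|^3}6.$$

The function $H$ is $1$-Lipschitz, because $H''=(f-\bar f'|v|)_+$ has integral at most $1$. For $\|\delta\|_\Sigma=R$, condition (3.1) gives

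$$\mathsf EH(X^\top\delta)\ge fR^2/2-fR^3/(16\nu)\ge fR^2/4.$$

Apply Lemma S.1 on $\mathcal B$ with $x_i=X_i$, $\varphi_i=H$, $J=0$ and $\mu=f\sigma/(80s)$. Call the supremum on its left side $T_0$. By completing the square, the supremum on its right side is at most $\|\Pi\xi\|_2^2/(2\mu)$, where $\Pi$ projects onto the column space of $\mathbf X$. Lemma S.2 gives $\mathsf Ee^{\mu T_0/2}\le2^{p/2}$. By (S.1), $T_0/n\le5d/(\mu n)=400\eta^2/f$ except with probability $8^{-d}$.

If this bound and $\Omega$ both hold, then for $\|\delta\|_\Sigma=R$,

$$\frac1n\sum_iH(X_i^\top\delta)\ge\frac{fR^2}4-\frac{2\mu sR^2}\sigma-\frac{400\eta^2}f\ge\frac{fR^2}5.$$

Since $H(cv)\ge c^2H(v)$ for $0\le c\le1$, it follows that

$$\mathsf E[D_j(\delta)|\mathbf X]\ge f\|\delta\|_\Sigma^2/5\qquad\text{for all }j\text{ and all }\delta\in\mathcal B.\tag{S.2}$$

From now on we condition on such a design. Put $\mathbf A=\mathbf X^\top/\sqrt{ns}$, so that $\|\mathbf A\|\le1$ and $\|\mathbf A\|_{\rm F}^2\le p$.

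**Step 2: every column of the error lies in $\mathcal B$.** Let $T_j=\sup_{\mathcal B}\{Z_j(\delta)-f\|\delta\|_\Sigma^2/30\}$. By (S.2),

$$D_j(\delta)\ge f\|\delta\|_\Sigma^2/6-T_j\qquad(\delta\in\mathcal B).\tag{S.3}$$

Lemma S.1 with $\mu=0$ compares $T_j$ with

$$\sup_{\delta\in\mathbb R^p}\Big\{\frac2n\xi^\top\mathbf X\delta-\frac{f\sigma}{30}\|\delta\|_2^2\Big\}=\frac\beta4\|\mathbf A\xi\|_2^2,\qquad\beta\overset{\rm def}{=}\frac{120s}{f\sigma n}.$$

By Lemma S.2,

$$\mathsf Ee^{T_j/\beta}\le2^{\|\mathbf A\|_{\rm F}^2/2}.\tag{S.4}$$

A union bound and (S.1) give $\max_jT_j\le5d\beta/2=300\eta^2/f$ except with probability $8^{-d}$.

Now let $L(\mathbf S)\le\min L+a$, put $\Delta=\mathbf S-\Gamma$, and fix $j$. Let $\mathbf S^\delta$ be $\mathbf S$ with its $j$th column replaced by $\Gamma_{*j}+\delta$. The function $F(\delta)=m\{L(\mathbf S^\delta)-L(\mathbf S^0)\}$ is convex, with $F(0)=0$ and $F(\Delta_{*j})\le ma$. Hence $F\le ma$ on the segment from $0$ to $\Delta_{*j}$.

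On the other hand, $\|\mathbf S^\delta-\mathbf S^0\|_*=\|\delta\|_2$. So for $\|\delta\|_\Sigma=R$,

$$F(\delta)\ge D_j(\delta)-\Lambda R\ge\frac f6\Big(R-\frac{6\Lambda}f\Big)^2-T_j=\frac f6\Big(\frac{96\eta}f+3\sqrt{\frac{ma}f}\Big)^2-T_j>ma.$$

The segment therefore misses the boundary of $\mathcal B$, and $\Delta_{*j}\in\mathcal B$.

**Step 3: summing over the columns.** Put $N=\|\Delta\|_\Sigma$. From $L(\mathbf S)\le L(\Gamma)+a$ we get

$$\sum_jD_j(\Delta_{*j})+m\lambda(\|\Gamma+\Delta\|_*-\|\Gamma\|_*)\le ma.\tag{S.5}$$

In both cases below we use that $N^2\le bN+c$, with $b,c\ge0$, implies $N\le b+\sqrt c$.

*Case (B).* By Jensen's inequality, $\bar T=m^{-1}\sum_jT_j$ also satisfies (S.4). Moreover $\|\mathbf A\|_{\rm F}^2\le B_p/s$. Hence $\bar T\le\beta(x+B_p/s)$ except with probability $e^{-x}$. Inserting (S.3) and Lemma S.3 with $\lambda_0=0$ into (S.5) gives

$$fN^2/6\le\Lambda\sqrt r\,N+m(a+\bar T).$$

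Thus $N/\sqrt m\le(6\Lambda/f)\sqrt{r/m}+\sqrt{6a/f}+\sqrt{6\bar T/f}$. This implies (3.2), since $\sqrt{720}<27$.

*Case (I).* Put $\lambda_0=16\eta\sqrt\sigma\le m\lambda$ and

$$V=\sup_{\mathbf C\in\mathcal B^m}\Big\{\sum_jZ_j(\mathbf C_{*j})-\lambda_0\|\mathbf C\|_*\Big\}\ge0.$$

All $mn$ functions $\ell_{ij}$ are now independent. Lemma S.1, with $\mu=0$ and $\Phi$ the identity, replaces the sum by

$$\frac2n\langle\mathbf X^\top\Xi,\mathbf C\rangle\le\lambda_0\zeta\|\mathbf C\|_*,\qquad\zeta\overset{\rm def}{=}\frac{\|\mathbf A\Xi\|}{8\sqrt d}.$$

Since $\|\mathbf C\|_*\le mR/\sqrt\sigma$ on $\mathcal B^m$, and $2y_+\le e^y$,

$$\mathsf EV\le\eta R\,\mathsf E[16m(\zeta-1)_+]\le\eta R\,\mathsf Ee^{4d(\zeta^2-1)}.$$

The unit sphere of $\mathbb R^m$ has a $1/2$-net of at most $5^m$ points $y$, and $\|\mathbf A\Xi\|\le2\max_y\|\mathbf A\Xi y\|_2$ (Vershynin; 2012, Lemmas 5.2 and 5.3). Each linear map $\Xi\mapsto\mathbf A\Xi y$ has the same nonzero singular values as $\mathbf A$. Lemma S.2 therefore gives

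$$\mathsf Ee^{4d(\zeta^2-1)}\le e^{-4d}\,5^m2^{p/2}\le8^{-d}.\tag{S.6}$$

By Markov's inequality, $V\le\eta R\le fR^2/192$ except with probability $8^{-d}$. Inserting (S.2) and Lemma S.3 into (S.5) gives

$$fN^2/5\le(\Lambda+16\eta)\sqrt r\,N+ma+V.$$

Hence $N\le\frac56\alpha\sqrt r+\sqrt{5ma/f}+R/6\le\alpha\sqrt r+3\sqrt{ma/f}$, which is (3.2).

The excluded events do not depend on $\mathbf S$, and their total probability is at most $\gamma_n+3\cdot8^{-d}+e^{-x}$. □

### S.2.2. Proof of Theorem 3.2

Take $x=c_3^2\log(pm)>1$. By (3.3), $\Lambda=8\sqrt2K\eta\ge16\eta$.

We compare constants in units of $f^{-1}\eta\sqrt{(1+B_p/s)r/m}$. In these units, $\alpha\sqrt{r/m}+w$ is at most $48\sqrt2K+96+27\sqrt x$. The first term of $U$ equals $64K\sqrt{\log(pm)}+128\sqrt{2x}$. Since $48\sqrt2<64\sqrt{\log4}$ and $16C_2\ge12/f$,

$$\alpha\sqrt{r/m}+3\sqrt{a'/f}+w\le U(a')\qquad\text{for all }a'\ge0.\tag{S.7}$$

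Intersect the events of Theorem 3.1 for the tolerances $g_n$ and $a$, both of which satisfy (3.1). The first event, with (2.2), (S.7) and (1.2), gives $\|\Gamma_\infty-\Gamma\|_{\rm F}\le h_n$. Thus $\|\Gamma_\infty\|_{\rm F}^2\le2(\|\Gamma\|_{\rm F}^2+h_n^2)$. On $\Omega$, (2.2) now yields $L(\Gamma_t)\le\min L+a_{n,t}$. The second event, with (S.7) and (1.2), gives both bounds. □

## S.3: Proof of Proposition 4.1

Take $\tau=1/2$ and $c_3=2$. Let $X$ have independent coordinates, the first $p-1$ uniform on $[-1,1]$ and the last uniform on $[-2,2]$. Let the errors $u_{ij}$ be standard normal and independent of $\mathbf X$. Then $\sigma=1/3$. The constant $\nu$ is bounded below because $\mathsf E(X^\top\delta)^4\le3\|\delta\|_\Sigma^4$.

If $p/n\to0$, the sample covariance matrix of these sub-Gaussian vectors is consistent in spectral norm (Vershynin; 2012, Theorem 5.39). So (A1)–(A3) hold in the full form printed by CHY, with $s=2$, $\gamma_n\to0$ and any $B_p\ge\sqrt{p+3}$. The printed $a_{n,t}$ is within a factor $2$ of (3.4). In each example $U(a_{n,t})\to0$, so the printed growth condition holds eventually. Let $\mathbf e_1$ denote a first coordinate vector.

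**(i)** Take independent errors, $p=2$, $B_p=5$, $m=n\to\infty$ and $\Gamma=\sqrt m\,\mathbf e_1\mathbf e_1^\top$. Write $\nabla\widehat Q_\kappa(0)=-(mn)^{-1}\mathbf X^\top\Theta$, where $|\Theta_{ij}|\le1/2$. The entries with $j\ge2$ are independent, centered and independent of $\mathbf X$. Hence $\mathsf E\|\mathbf X^\top\Theta\|_{\rm F}^2\le5n^2/2$, whereas $(mn\lambda)^2\ge512n^2$.

With probability at least $0.99$ we therefore have $\|\nabla\widehat Q_\kappa(0)\|\le\lambda$. Then every iterate is $0$, and the error is $1/\sqrt3$. Choosing $\epsilon$ small and then $t$ large makes $ma_{n,t}\to0$ and $U(a_{n,t})\to0$.

**(ii)** Take independent errors, $p=2$, $B_p=5$, $m=t^2$, $\epsilon=b/m$ and $\Gamma=b\,\mathbf e_1\mathbf e_1^\top$, with $b\ge1$. First let $n\to\infty$. Then $\lambda\to0$ and $M\to8/(3\epsilon m)$. The gradients are equi-Lipschitz and converge almost surely to their expectations. So $\Gamma_t$ converges to the $t$th unpenalized population iterate.

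In the population iteration, the columns $j\ge2$ stay at $0$ by symmetry. The first column of the gradient has norm at most $1/m$, so each gradient step has length at most $\epsilon/2$. The momentum coefficients lie in $[0,1]$, so the $k$th increment has length at most $k\epsilon/2$. The $t$th iterate thus has norm at most $\epsilon t^2/2=b/2$.

The limiting error is therefore at least $b/\sqrt{12m}$. In the same limit, $h_n^2=O(b)$, $a_{n,t}=O(b/m)$ and $U(a_{n,t})=O(\sqrt{b/m})$, with constants free of $b$ and $m$. Fix $b$ large, and let $m\to\infty$ with $n$ growing fast enough.

**(iii)** Let $m=p\to\infty$, $n=\lceil p^{9/8}\rceil$, $B_p=\sqrt{p+3}$, $b=p^{-1/4}$ and $\Gamma=b\,\mathbf e_1\mathbf 1^\top$. Take $u_{ij}=\xi_{ij}|z_i|$ with independent standard normal $z_i$. The claims below hold with probability tending to $1$. By (S.6), $\zeta\le1$, so $\mathbf G=\nabla\widehat Q(\Gamma)=-\mathbf X^\top\Xi/(2mn)$ satisfies $\|\mathbf G\|\le\lambda/4$.

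Let $I=\{i:|z_i|\le b\log n\}$, and let $\mathbf P$ project onto the span of $\{X_i:i\in I\}$. The first $p-1$ coordinates are exchangeable, so

$$\mathsf E\|\mathbf P\mathbf e_1\|_2^2\le\frac{\mathsf E|I|}{p-1}\le\frac{nb\log n}{p-1}\to0.$$

Put $\delta=b(\mathbf P\mathbf e_1-\mathbf e_1)$. Then $X_i^\top\delta=0$ for $i\in I$. Hoeffding's inequality, applied conditionally on $(z_i)$ and $(X_i)_{i\in I}$, gives $|X_i^\top\delta|\le b\log n$ for all $i\notin I$. So no residual changes sign between $\Gamma$ and $\Gamma+\delta\mathbf 1^\top=b\,\mathbf P\mathbf e_1\mathbf 1^\top$, and $\widehat Q$ is affine on that segment. Consequently,

$$\min L-L(\Gamma)\le\lambda\sqrt m\,b\,(1/4+\|\mathbf P\mathbf e_1\|_2-1)\le-\lambda\sqrt m\,b/2.$$

By convexity and Lemma S.3, $L(\Gamma+\Delta)-L(\Gamma)\ge-\frac54\lambda\|\Delta\|_{\rm F}$ for all $\Delta$. Choose $\epsilon$ small and then $t$ large, so that (2.2) gives $L(\Gamma_t)\le\min L+\lambda\sqrt m\,b/4$. Then $\|\Gamma_t-\Gamma\|_{\rm F}\ge\sqrt m\,b/5$, and the error is at least $p^{-1/4}/(5\sqrt3)$. The same choice can also ensure that $ma_{n,t}\to0$ and $U(a_{n,t})=O(p^{-5/16}\sqrt{\log p})$, which is of smaller order. □
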